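# A Weighted Logical Clock and Worst-Case Optimal Asynchronous Iteration for a Countable Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual of a weighted average of countably many nonexpansive mappings whose values are computed and relayed asynchronously, with arbitrary delays and no limit on message size. To each event $v$ of such a computation we attach a weighted logical time $t(v)$. An explicit anchored scheme, which needs no advance knowledge of the delays, has residual at most $24D/t(v)$ on a closed convex set of diameter $D$ in any Banach space. For every computation, choice of weights and event, this is optimal up to an absolute constant in maximum-norm spaces of large dimension, even among randomized methods that know all delays beforehand. In Hilbert spaces, if the mappings have a common fixed point, the viscosity form of the scheme converges strongly, as $t(v)\to\infty$, to the solution of a strongly monotone Lipschitz variational inequality over the common fixed point set.

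## 1. Introduction

Let $H$ be a real Hilbert space and let $F:H\to H$ be strongly monotone and Lipschitzian. Let $\{T_i\}_{i\in\mathcal I}$ be a finite or countable family of nonexpansive mappings with $C=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. The problem $\mathrm{VI}(F,C)$ asks for the unique $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Anchored methods for this problem go back to Halpern [1], Yamada [2], and Marino and Xu [3]. For $\mathcal I=\{1,2,\dots\}$, Cho and Wang [4] proposed the scheme

$$x_{n+1}=\alpha_n(I-\lambda_nF)x_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n,\tag{1.2}$$

where $F$ is built from two strongly positive linear operators and a contraction.

**Theorem CW** (see [4, Theorem 3.5]). *Let $F$ and $\{\lambda_n\}$ satisfy the standing assumptions of* [4, Section 3]. *Suppose that $\alpha_n$ decreases strictly from $\alpha_0=1$ to $0$, that $\sum\alpha_n=\infty$, and that $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Then* (1.2) *converges strongly to the solution of* (1.1).

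This theorem requires no compatibility condition on the mappings. Its characteristic device is that, with $w_i=\alpha_{i-1}-\alpha_i$, the anchor receives exactly the weight of the mappings that have not yet been evaluated. However, step $n$ needs $n$ fresh values, all at the same point. We ask how well one can do when the available values are old, arrive irregularly, or are scattered over a network.

Fix weights $w_i>0$ with $\sum_iw_i=1$, put $T=\sum_iw_iT_i$, and measure accuracy by the residual $\|x-Tx\|$. If $T$ itself can be evaluated at every step, the answer is known.

**Theorem SS** (Sabach and Shtern [5]; see also [6]). *Let $T$ be a nonexpansive self-mapping of a convex set of diameter $D$ in a normed space. Then $x_n=\frac2{n+2}x_0+\frac n{n+2}Tx_{n-1}$ satisfies $\|x_n-Tx_n\|\le4D/(n+1)$.*

The order $1/n$ cannot be improved [6, 7].

For asynchronous computation, the classical theory allows unbounded delays for maximum-norm contractions [8]. Old evaluations of nonexpansive operators are recycled in [9], and convergence under unbounded delays is obtained in [10, 11, 12]. Rates are usually expressed through epochs in which every worker reports, or through a prescribed bound on the growth of the delays [11–14]. With infinitely many mappings, no such epoch ever ends. In stochastic optimization, Woodworth et al. [15] gave lower bounds in terms of the depth and size of a dependency graph, and Tyurin [16] obtained tight bounds for workers with arbitrarily varying speeds.

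In this paper we determine, up to an absolute constant, the best worst-case residual for each individual pattern of computation and communication. The worst case is taken over all norms and all families. To our knowledge, no such characterization was available for nonexpansive mappings.

More precisely, an **execution** is a partially ordered set $(E,\preceq)$ of *events*, with a least element $o$, together with maps $\tau_i:E\to E$ such that:

- (E1) $\tau_i(o)=o$, and $\tau_i(v)\prec v$ for $v\ne o$;
- (E2) $v\preceq v'$ implies $\tau_i(v)\preceq\tau_i(v')$;
- (E3) each $v$ has finitely many predecessors, and $\tau_i(v)\neq o$ for only finitely many $i$.

A point is formed at each event. The newest value of $T_i$ known at $v$ was taken at the point formed at $\tau_i(v)$, and $\tau_i(v)=o$ means that no value is known. There are two principal examples.

*A server with workers.* Here $E=\{-1,0,1,\dots\}$, $o=-1$, and $\tau_i(n)$ is the largest $m<n$ for which $T_ix_m$ has come back by time $n$. We call such executions *linear*. The pattern of evaluations in (1.2) corresponds to $\tau_i(n)=n-1$ for $i\le n$ and $\tau_i(n)=o$ for $i>n$.

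*A network without a server.* A sequential process $i$ evaluates $T_i$ at each of its events and passes on what it knows whenever it can. The order is Lamport's causal order [17], and $\tau_i(v)$ is the last event of process $i$ strictly preceding $v$, as in a vector clock [18]. This covers changing directed networks, lost or reordered messages, local steps, and crashes.

Define the **clock** of an execution by

$$t(o)=0,\qquad t(v)=1+\sum_iw_i\,t(\tau_i(v))\quad(v\ne o).\tag{1.3}$$

Thus $t(v)$ is the expected number of steps needed to reach $o$ from $v$, if each step applies $\tau_i$ with probability $w_i$.

Our scheme uses a starting point $x_o$ and a contraction $f$ with coefficient $\kappa\in[0,1)$. Put $c=6/(1-\kappa)$ and $s_o=0$. At an event $v\neq o$, write $q_i=s_{\tau_i(v)}$ and let $s_v$ be the larger root of

$$2s^2-\Big(1+3\sum_iw_iq_i\Big)s+\sum_iw_iq_i^2=0.\tag{1.4}$$

Then set

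$$\begin{gathered}
\omega_{v,i}=\frac{w_iq_i(2s_v-q_i)}{s_v(s_v+c)},\qquad \beta_v=1-\sum_i\omega_{v,i},\\
u_v=\beta_vx_o+\sum_i\omega_{v,i}f(x_{\tau_i(v)}),\qquad
x_v=\beta_vu_v+\sum_i\omega_{v,i}T_ix_{\tau_i(v)}.
\end{gathered}\tag{1.5}$$

These sums are finite, and they use only the newest record $(s,T_ix,f(x))$ for each $i$. As in (1.2), a missing value gives its whole weight to the anchor. An old value now gives up a part of its weight, depending on its age. If $f\equiv x_o$, then $u_v=x_o$.

We prove three results.

1. On a closed convex set of diameter $D$ in a Banach space, $\|x_v-Tx_v\|\le24D/((1-\kappa)t(v))$ (Theorem 3.4).
2. For families with a common fixed point within distance $R$ of the start, the best residual that can be guaranteed at $v$ in all Banach spaces lies between $R/t(v)$ and $48R/t(v)$ (Theorem 3.5).
3. In Hilbert spaces, with $C\ne\emptyset$ and $f=I-\lambda F$ for small $\lambda>0$, the scheme converges strongly to the solution of (1.1) as $t(v)\to\infty$, uniformly over all executions (Theorem 3.6).

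The lower bound in the second result uses the maximum norm. In Hilbert spaces we prove optimality, or optimality up to a logarithm, only for particular executions (Remark 3.9).

## 2. Preliminaries

If $T_i$ is nonexpansive on $H$ and $p\in C$, then expanding $\|T_ix-p\|^2\le\|x-p\|^2$ gives $\|x-T_ix\|^2\le2\langle x-T_ix,x-p\rangle$, as in [4, (2.2)]. Hence

$$\sum_iw_i\|x-T_ix\|^2\le2\langle x-Tx,x-p\rangle.\tag{2.1}$$

In particular, $\operatorname{Fix}(T)=C$ whenever $C\neq\emptyset$.

**Lemma 2.1** (see [19]). *Let $T:H\to H$ be nonexpansive. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

Induction over events always means induction on the number of predecessors. Call an execution *fair* if $E$ is directed and, for all $z\in E$ and $i\in\mathcal I$, there is $v$ with $z\preceq\tau_i(v)$. For linear executions this says that $\tau_i(n)\to\infty$ for each $i$, which is total asynchronism in the sense of [8]. We write $w(J)=\sum_{i\in J}w_i$.

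**Lemma 2.2.** *The clock has the following properties.*

1. *It is nondecreasing.*
2. *Let $\gamma\in\mathbb R$. If $h(o)=0$ and $h(z)\le\gamma+\sum_iw_ih(\tau_i(z))$ for $o\prec z\preceq v$, then $h(v)\le\gamma t(v)$. The same holds with both inequalities reversed.*
3. *On a fair execution, the net $t(v)$ tends to infinity.*

*Proof.* The first two assertions follow by induction from (1.3), (E1) and (E2). On a fair execution, the nets $t(v)$ and $t(\tau_i(v))$ all increase to $L=\sup t$. If $L$ were finite, (1.3) would give $L\ge1+w(J)L$ for every finite $J$, and hence $L\geq1+L$. □

We next specify the competitors of (1.5). At each event $z\ne o$, a **method** chooses an output $\hat x_z$ and, for each $i$, a query point $y_{i,z}$. These are arbitrary measurable functions of a common random seed and of the answers

$$T_jy_{j,z'},\qquad j\in\mathcal I,\quad o\prec z'\preceq\tau_j(z).\tag{2.2}$$

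The functions may depend on the space, the weights, the radius $R$, and the entire execution. In both examples of Section 1, (2.2) contains all evaluations that can have reached $z$.

The *points relevant to $v$* are $\hat x_v$ and the queries $y_{i,z}$ with $o\prec z\preceq\tau_i(v)$. By (E3) there are finitely many of them. By (E2) they depend only on the seed and on answers to relevant queries.

## 3. Main Results

For $s>0$ and a finitely supported $q\in[0,\infty)^{\mathcal I}$, put

$$G(s,q)=\sum_iw_i\Big[(s-q_i)+\frac{(s-q_i)^2}{s}\Big].$$

This function is jointly convex, and the left side of (1.4) equals $s(G(s,q)-1)$. When $s\ge\max_iq_i$, we write

$$e_i=1-\frac{q_i}s\in[0,1],\qquad m_1=\sum_iw_ie_i,\qquad m_2=\sum_iw_ie_i^2\le m_1.$$

In this region,

$$\partial_sG=1+2m_1-m_2\ge1,\qquad\partial_{q_i}G=-w_i(1+2e_i)<0.\tag{3.1}$$

Let $\mathcal Q$ be the set of those $q$ for which $G(s,q)\le1$ for some positive $s\ge\max_iq_i$. The set $\mathcal Q$ is convex. By (3.1), each $q\in\mathcal Q$ determines a unique positive $S(q)\ge\max_iq_i$ with $G(S(q),q)=1$, and $S$ is nondecreasing on $\mathcal Q$. The quadratic (1.4) has positive derivative at $S(q)$, so $S(q)$ is its larger root and is simple.

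For $q\in\mathcal Q$ and $s=S(q)$, put $a=c/(s+c)$ and $b=1-a$. The equation $G=1$ and the weights of (1.5) take the form

$$m_1+m_2=\frac1s,\qquad\omega_i=bw_i(1-e_i^2),\qquad\beta=a+bm_2.\tag{3.2}$$

In particular, the weights are nonnegative and sum to one.

**Lemma 3.1.** *For each $v\neq o$, the vector $q(v)=(s_{\tau_i(v)})_i$ belongs to $\mathcal Q$. The function $v\mapsto s_v$ is nondecreasing, and*

$$\tfrac12t(v)\le s_v\le t(v).\tag{3.3}$$

*Proof.* We prove the first two assertions together by induction. If $q(v)=0$, then $G(1/2,q(v))=1$. Otherwise choose $j$ for which $q_j(v)$ is maximal, and put $z=\tau_j(v)$, so that $o\prec z\prec v$. By (E2) and the induction hypothesis,

$$q_i(z)\le q_i(v)\le s_z,\quad\forall i.$$

Therefore $G(s_z,q(v))\le G(s_z,q(z))=1$, and $q(v)\in\mathcal Q$. For any $z'$ with $o\prec z'\preceq v$ we likewise have $q(z')\le q(v)$, and so $s_{z'}\le s_v$.

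Finally, (3.2) gives $s_v-\sum_iw_is_{\tau_i(v)}=s_vm_1\in[1/2,1]$. Lemma 2.2 now yields (3.3). □

Let $K$ be a nonempty closed convex subset of a Banach space, with diameter at most $D<\infty$. For $q\in\mathcal Q$ and $u,y_i\in K$, define

$$\Phi(q,y,u)=\beta u+\sum_i\omega_iy_i\in K.$$

The next lemma is the key step. It shows that $\Phi$ preserves a Lipschitz bound with respect to the logarithm of the clock, with no loss in the constant.

**Lemma 3.2.** *Let $L\ge2$ and $L_0\ge0$ satisfy*

$$L_0+1+\frac{2L+2}{c}\le L.\tag{3.4}$$

*Let $q\le q'$ belong to $\mathcal Q$, and put $s=S(q)$ and $s'=S(q')$. Suppose that $u,u',y_i,y_i'\in K$ satisfy*

$$\|u'-u\|\le L_0D\log\frac{s'}s,\qquad\|y_i'-y_i\|\le LD\log\frac{q_i'}{q_i}\quad\text{whenever }q_i>0.$$

*Then $\|\Phi(q',y',u')-\Phi(q,y,u)\|\le LD\log(s'/s)$.*

*Proof.* For $\theta\in[0,1]$, let $q(\theta)=(1-\theta)q+\theta q'\in\mathcal Q$ and $s(\theta)=S(q(\theta))$. The function $s(\theta)$ is nondecreasing, and it is smooth because it is a simple root of (1.4). If $0<q_i<q_i'$, put

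$$y_i(\theta)=y_i+\frac{\log(q_i(\theta)/q_i)}{\log(q_i'/q_i)}(y_i'-y_i).$$

Otherwise put $y_i(\theta)=y_i'$. This does not change the value of $\Phi$ at $\theta=0$, since then either $y_i=y_i'$ or $\omega_i=0$ there. Join $u$ to $u'$ in the same way, using $s(\theta)$.

From now on all quantities are functions of $\theta$, and a dot denotes the derivative. The paths stay in $K$ and satisfy

$$q_i\|\dot y_i\|\le LD\dot q_i,\qquad s\|\dot u\|\le L_0D\dot s.$$

Differentiating $G(s,q)=1$ and using (3.1), we obtain

$$\sum_iw_i(1+2e_i)\dot q_i=(1+2m_1-m_2)\dot s.\tag{3.5}$$

Since $\Phi=u+b\sum_iw_i(1-e_i^2)(y_i-u)$, we have

$$\dot\Phi=\dot b\sum_iw_i(1-e_i^2)(y_i-u)+\beta\dot u+b\sum_iw_i\big[(1-e_i^2)\dot y_i-2e_i\dot e_i(y_i-u)\big].$$

Here $\dot b=ab\,\dot s/s$, $\;1-e_i^2=(1+e_i)q_i/s$, and $s|\dot e_i|\le\dot q_i+\dot s$. It follows that

$$s\|\dot\Phi\|\le D\Big\{(a+\beta L_0+2bm_1)\dot s+b\sum_iw_i\big[L(1+e_i)+2e_i\big]\dot q_i\Big\}.$$

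Because $L\ge2$, the expression in square brackets is at most $L(1+2e_i)$. By (3.5) and (3.2),

$$s\|\dot\Phi\|\le D\dot s\,\big\{a(1+L_0)+bL+(2L+2)bm_1-(L-L_0)bm_2\big\}.$$

Now $L_0\le L$ and $bm_1\le b/s=a/c$. By (3.4), the expression in braces is at most $aL+bL=L$. Integrating $\|\dot\Phi\|\le LD\dot s/s$ over $[0,1]$ proves the lemma. □

**Lemma 3.3.** *Let $T_i:K\to K$ be nonexpansive, let $f:K\to K$ be a contraction with coefficient $\kappa$, and let $x_o\in K$. Then the scheme* (1.5) *satisfies*

$$\|x_{v'}-x_v\|\le cD\log\frac{s_{v'}}{s_v}\quad\text{whenever }o\prec v\preceq v'.\tag{3.6}$$

*Proof.* We use induction on $v'$. Put $q=q(v)$ and $q'=q(v')$. If $q_i>0$, then $o\prec\tau_i(v)\preceq\tau_i(v')\prec v'$, and so

$$\|x_{\tau_i(v')}-x_{\tau_i(v)}\|\le cD\log(q_i'/q_i).$$

First apply Lemma 3.2 to the values of $f$, with $u=u'=x_o$, $L=c-4$ and $L_0=0$. This is allowed because $L\ge2$, $\kappa c=c-6\le L$, and

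$$1+\frac{2L+2}c\le\frac{L+4}3\le L.$$

We obtain $\|u_{v'}-u_v\|\le(c-4)D\log(s_{v'}/s_v)$.

Next apply the lemma to the values of the $T_i$, with $u=u_v$, $u'=u_{v'}$, $L=c$ and $L_0=c-4$. Condition (3.4) reads $c-1+2/c\le c$, which holds. The conclusion is (3.6). □

We can now prove the three main theorems.

**Theorem 3.4.** *Under the assumptions of Lemma 3.3, for every execution and every event $v\ne o$,*

$$\|x_v-Tx_v\|\le\frac{2cD}{s_v+c}\le\frac{24D}{(1-\kappa)\,t(v)}.\tag{3.7}$$

*Proof.* We omit $v$ from the weights. Since $\beta=\sum_i(w_i-\omega_i)$,

$$x_v-Tx_v=\sum_i\omega_i(T_ix_{\tau_i(v)}-T_ix_v)+\sum_i(w_i-\omega_i)(u_v-T_ix_v).$$

By Lemma 3.3 and (3.2),

$$\|x_v-Tx_v\|\le D\Big\{a+b\sum_iw_i\Big[c(1-e_i^2)\log\frac1{1-e_i}+e_i^2\Big]\Big\},$$

where the term containing the logarithm is zero if $e_i=1$. For $e\in[0,1]$,

$$(1-e)\log\frac1{1-e}=e-\sum_{k\ge2}\frac{e^k}{k(k-1)}\le e-\frac{e^2}2.$$

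As $c\ge2$, the expression in square brackets is therefore at most $ce_i(1+e_i)$. Hence the residual is at most $D(a+bc/s_v)=2cD/(s_v+c)$. The second inequality in (3.7) follows from (3.3). □

The lower bound uses a sequence of hidden vectors that can only be discovered in order, a familiar idea in oracle complexity (see [15, 20]). Here we hide one vector for each event and connect these vectors by the maps $\tau_i$ themselves.

**Theorem 3.5.** *Fix an execution, the weights, an event $v\ne o$, and $R>0$.*

1. *Let $T_i$ be nonexpansive self-mappings of a Banach space with a common fixed point $p$ such that $\|x_o-p\|\le R$. Then* (1.5) *with $f\equiv x_o$ and $\kappa=0$ satisfies*
$$\|x_v-Tx_v\|\le\frac{48R}{t(v)}.$$
2. *For every $\delta\in(0,1)$ there is a dimension $d$ with the following property. For every method in $\ell_\infty^d$, there are nonexpansive self-mappings $T_i$ of $\ell_\infty^d$, with a common fixed point at distance $R$ from $x_o=0$, such that, with probability at least $1-\delta$,*
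$$\|\hat x_v-T\hat x_v\|_\infty\ge\frac R{t(v)}.$$

*Proof.* For the first assertion, apply Theorem 3.4 to the closed ball with center $p$ and radius $R$.

For the second, let $E_v=\{z:o\prec z\preceq v\}$, and let $N$ be the number of points relevant to $v$. Choose $M$ with $N|E_v|2^{-M}\le\delta$. We work in $(\mathbb R^M)^{E_v}$ with the maximum norm, and write $x[z]\in\mathbb R^M$ for the block of $x$ indexed by $z$.

*The mappings.* Given sign vectors $\xi_z\in\{-1,1\}^M$ for $z\in E_v$, define

$$\rho_o(x)=R,\qquad\rho_z(x)=\max\Big\{0,\min_{1\le k\le M}\xi_{z,k}\,x[z]_k\Big\},\qquad(T_ix)[z]=\rho_{\tau_i(z)}(x)\,\xi_z.$$

Each $\rho_z$ is $1$-Lipschitz, so each $T_i$ is nonexpansive. The point with blocks $R\xi_z$ is a common fixed point of norm $R$.

Let $r=\|x-Tx\|_\infty$. For $z\in E_v$,

$$\rho_z(x)\ge\rho_z(Tx)-r=\sum_iw_i\rho_{\tau_i(z)}(x)-r.$$

Lemma 2.2, applied to $h(z)=R-\rho_z(x)$, gives

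$$R-\rho_v(x)\le t(v)\,\|x-Tx\|_\infty.\tag{3.8}$$

It remains to show that the signs can be chosen so that $\rho_v(\hat x_v)=0$ with high probability.

*A censored run.* Choose all signs independently and uniformly, independently of the seed. Consider a modified run in which a relevant query $y_{i,z}$ is answered by $T_iy_{i,z}$ with every block $l$ satisfying $\tau_i(l)\succeq z$ replaced by zero.

We claim that in this run the answers available at an event $z\in E_v$, and hence the points chosen at $z$, are functions of the seed and of $\{\xi_l:l\not\succeq z\}$. Consider such an answer, to a query $y_{i,z'}$ with $o\prec z'\preceq\tau_i(z)$.

- Since $z'\prec z$, the induction hypothesis shows that the query itself involves no $\xi_l$ with $l\succeq z$.
- If $l\succeq z$, then $\tau_i(l)\succeq\tau_i(z)\succeq z'$, so block $l$ of the answer has been replaced by zero.
- If $l\not\succeq z$, then also $\tau_i(l)\not\succeq z$. Block $l$ involves only the query, $\xi_l$, and $\xi_{\tau_i(l)}$ (the last only if $\tau_i(l)\ne o$).

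This proves the claim.

Consequently, if a relevant point $y$ is chosen at $z$ and $l\in E_v$ satisfies $l\succeq z$, then $y$ is independent of $\xi_l$. The inequality $\rho_l(y)>0$ requires all $M$ signs of $y[l]$ to agree with $\xi_l$, so it has probability at most $2^{-M}$. Thus, with probability at least $1-\delta$, we have $\rho_l(y)=0$ for all such pairs $(y,l)$.

When this happens, every censored block was already zero. The censored and true runs then coincide, and $\rho_v(\hat x_v)=0$. By Fubini's theorem, some fixed choice of signs has this property with probability at least $1-\delta$ over the seed. Now apply (3.8). □

We return to the variational inequality. If $F$ is $\eta$-strongly monotone and $L_F$-Lipschitzian, and $0<\lambda<2\eta/L_F^2$, then $f=I-\lambda F$ is a contraction with coefficient $\kappa=(1-2\lambda\eta+\lambda^2L_F^2)^{1/2}$.

**Theorem 3.6.** *Let $T_i:H\to H$ be nonexpansive with $C\neq\emptyset$, let $f=I-\lambda F$ be as above, let $x_o\in H$, and let $x^*$ solve* (1.1). *For each $\varepsilon>0$ there is $t_\varepsilon$, independent of the execution, such that the scheme* (1.5) *satisfies*

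$$\|x_v-x^*\|\le\varepsilon\quad\text{whenever }t(v)\ge t_\varepsilon.$$

*In particular, $x_v\to x^*$ strongly on every fair execution. Moreover, with $R=\max\{\|x_o-x^*\|,\lambda\|Fx^*\|/(1-\kappa)\}$ and $v\neq o$,*

$$\|x_v-Tx_v\|\le\frac{48R}{(1-\kappa)t(v)},\qquad\sum_iw_i\|x_v-T_ix_v\|^2\le\frac{96R^2}{(1-\kappa)t(v)}.\tag{3.9}$$

*Proof.* The closed ball $K$ with center $x^*$ and radius $R$ contains $x_o$ and is invariant under $f$ and all $T_i$. Theorem 3.4 with $D=2R$, together with (2.1), gives (3.9).

Put $\Delta_v=\|x_v-x^*\|^2$. We have

$$x_v-x^*=\Big[\beta_v(u_v-f(x^*))+\sum_i\omega_{v,i}(T_ix_{\tau_i(v)}-x^*)\Big]-\beta_v\lambda Fx^*.$$

The inequality $\|y+y'\|^2\le\|y\|^2+2\langle y',y+y'\rangle$ and the convexity of the squared norm give

$$\Delta_v\le\sum_i\omega_{v,i}\Delta_{\tau_i(v)}+\beta_v\gamma_v,\qquad
\gamma_v=\|u_v-f(x^*)\|^2-2\lambda\langle Fx^*,x_v-x^*\rangle.\tag{3.10}$$

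For $N>0$, let $\Lambda(N)$ be the supremum of $\Delta_v$ over all executions and all events with $s_v\ge N$. Let $\Lambda_\infty=\lim_{N\to\infty}\Lambda(N)$. By (3.2), $\beta_v\le(c+1)/(s_v+c)$, and the indices with $q_i<s_v/2$ have total weight at most $2m_1\le2/s_v$. Therefore

$$\|u_v-f(x^*)\|^2\le\kappa^2\Lambda(s_v/2)+\Big(\frac{c+1}{s_v+c}+\frac2{s_v}\Big)D^2.$$

If $y_n\in K$ and $y_n-Ty_n\to0$, then every weak cluster point of $\{y_n\}$ lies in $C$ by Lemma 2.1, and so $\liminf_n\langle Fx^*,y_n-x^*\rangle\ge0$. In view of (3.9) and (3.3), for each $\varepsilon>0$ there is thus an $N$, independent of the execution, such that

$$\gamma_v\le\gamma:=\kappa^2\Lambda_\infty+\varepsilon\quad\text{whenever }s_v\ge N.$$

We claim that

$$\Delta_v\le\gamma+\frac{D^2N}{s_v},\quad\forall v\ne o.\tag{3.11}$$

This is clear if $s_v<N$. Otherwise it follows by induction from (3.10), because

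$$\sum_{i:\,q_i>0}\frac{\omega_{v,i}}{q_i}\le\frac b{s_v}(1+m_1)\le\frac1{s_v}\cdot\frac{s_v+1}{s_v+c}\le\frac1{s_v}.$$

From (3.11) we get $\Lambda_\infty\le\kappa^2\Lambda_\infty+\varepsilon$. Since $\varepsilon$ is arbitrary, $\Lambda_\infty=0$. The assertions now follow from (3.3) and Lemma 2.2. □

For a server with workers, the rate can be bounded using only the delay averaged over both workers and time. A dependence on average delay is known for stochastic gradient methods [21].

**Corollary 3.7.** *For a linear execution, let*

$$\bar d_n=\frac1{n+1}\sum_{m=0}^n\sum_iw_i\,(m-\tau_i(m)).$$

*Then $t(n)\ge(n+1)/(16\bar d_n)$. Hence, under the assumptions of Lemma 3.3,*

$$\|x_n-Tx_n\|\le\frac{384\,D\,\bar d_n}{(1-\kappa)(n+1)}.$$

*Proof.* For nonnegative vectors $\mu,\nu$ indexed by $\{0,\dots,n\}$, put

$$B_i(\mu,\nu)=\sum_{m=0}^n\nu_m\sum_{\tau_i(m)<k\le m}\mu_k,\qquad B=\sum_iw_iB_i.$$

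Fix $i$. Let $k_1=0$ and $k_{j+1}=\min\{m:\tau_i(m)\ge k_j\}$, with $\min\emptyset=\infty$. The sets $J_j=[k_j,k_{j+1})\cap\{0,\dots,n\}$ partition $\{0,\dots,n\}$. Every pair $k\le m$ within one such set satisfies $\tau_i(m)<k$. Conversely, a pair with $\tau_i(m)<k\le m$ lies in one set or in two consecutive ones. Writing $\mu(J)=\sum_{k\in J}\mu_k$ and $J_0=\emptyset$, we obtain

$$\sum_j\mu(J_j)^2\le2B_i(\mu,\mu),\qquad B_i(\mu,\nu)\le\sum_j\big(\mu(J_{j-1})+\mu(J_j)\big)\nu(J_j).$$

The Cauchy–Schwarz inequality, first in $j$ and then in $i$, gives

$$B(\mu,\nu)^2\le16\,B(\mu,\mu)\,B(\nu,\nu).$$

Take $\mu_k=t(k)-t(k-1)$ and $\nu_k=1$. By (1.3), $B(\mu,\nu)=n+1$ and $B(\mu,\mu)=t(n)$. Also $B(\nu,\nu)=(n+1)\bar d_n$, and the result follows. □

For Hilbert spaces we have the following lower bound, which adapts the signed cyclic shift of Park and Ryu [7]. For $J\subset\mathcal I$ and $z\neq o$, let $\ell_J(z)$ be the largest $k\ge0$ such that $\tau_{i_1}\cdots\tau_{i_k}(z)\ne o$ for some $i_1,\dots,i_k\in J$.

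**Proposition 3.8.** *Fix an execution, an event $v\ne o$, a set $J\subset\mathcal I$, and $R>0$. For every deterministic method in $\ell_2$, there is a nonexpansive family with a common fixed point of norm $R$ such that*

$$\|\hat x_v-T\hat x_v\|\ge\frac{2w(J)R}{\ell_J(v)+1}.$$

*Proof.* Put $\ell=\ell_J(v)$ and $\epsilon=R/\sqrt{\ell+1}$. Given orthonormal vectors $\phi_0,\dots,\phi_\ell$, let $V$ be the linear isometry with $V\phi_k=\phi_{k+1}$ for $k<\ell$ and $V\phi_\ell=-\phi_0$, equal to the identity on their orthogonal complement. The mapping $Ux=Vx+2\epsilon\phi_0$ fixes $\epsilon\sum_k\phi_k$. Take $T_i=U$ for $i\in J$ and $T_i=I$ otherwise.

Call $\ell_J(z)$ the level of $z$. Answers of the identity carry no information, so relevant points chosen at level $k$ are determined by the values of $U$ at relevant points of lower levels. Also, if $y$ is orthogonal to $\phi_k,\dots,\phi_\ell$, then $Uy$ is determined by $y,\phi_0,\dots,\phi_k$. We may therefore choose the $\phi_k$ successively, each orthogonal to its predecessors and to all relevant points of level at most $k$.

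The output $x=\hat x_v$ is then orthogonal to $\phi_\ell$, and

$$\Big\langle Ux-x,\sum_k\phi_k\Big\rangle=2\epsilon-2\langle x,\phi_\ell\rangle=2\epsilon.$$

Thus $\|x-Ux\|\ge2R/(\ell+1)$. Since $x-Tx=w(J)(x-Ux)$, the proof is complete. □

**Remark 3.9.** (1) For the execution and weights of (1.2), we have $t(n)=1+(1-\alpha_n)t(n-1)$. If $\alpha_n=1/(n+1)$, then $t(n)=(n+2)/2$. Proposition 3.8 with $J=\mathcal I$ shows that in this case the order $1/t(n)$ is also optimal among deterministic methods in Hilbert space.

(2) Let $\tau_i(n)=\max\{n-d_i,-1\}$, where the $d_i$ are positive integers taking each value finitely often. Put $J_d=\{i:d_i\ge d\}$. Lemma 2.2 with $h(m)=m+1$ gives

$$\frac{n+1}{t(n)}\le\sum_iw_i\min\{d_i,n+1\}=\sum_{d=1}^{n+1}w(J_d)\le\big(1+\log(n+1)\big)\max_{d\le n+1}d\,w(J_d).$$

Since $\ell_{J_d}(n)\le n/d$, Proposition 3.8 gives the lower bound $R/\big((1+\log(n+1))\,t(n)\big)$. So, for constant delays, the scheme is optimal among deterministic methods in Hilbert space up to a logarithm. We do not determine the optimal Hilbert space rate for general executions.

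**Remark 3.10.** (1) Theorem 3.6 allows one evaluation of a single $T_i$ per step, in any order in which each index occurs infinitely often. The weights are arbitrary, whereas the condition $\sum\alpha_n=\infty$ of Theorem CW amounts to $\sum_iiw_i=\infty$.

(2) Consider a finite network in which every process acts once per round. Suppose that information takes $d_{ij}\ge1$ rounds to pass from $i$ to $j$, where $d_{ii}=1$ and the triangle inequality holds. Then $\tau_i(j,n)=(i,n-d_{ij})$, with negative times identified with $o$. Put

$$\bar d=\sum_{i,j}w_iw_jd_{ij},\qquad h(j,n)=n-\sum_iw_id_{ij}\quad(n\in\mathbb Z).$$

Then $h(j,n)=\bar d+\sum_iw_ih(i,n-d_{ij})$. Comparing this with (1.3) shows by induction that $\bar d\,t-h$ is bounded for $n\ge-\max d_{ij}$. Thus $t(j,n)=n/\bar d+O(1)$. By Theorem 3.5, the optimal worst-case residual over Banach spaces has order $R\bar d/n$ for large $n$, so it is governed by the weighted mean distance in the network.
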